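# A stochastic gradient method with non-monotone line search and arbitrary maximal learning rate: the exact growth of the mini-batch size

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient method, Non-monotone line search, Mini-batch size, Worst-case complexity

**Abstract.** We study the stochastic gradient method of Franchini, Porta, Ruggiero, Trombini and Zanni, which combines an a priori growth of the mini-batch size $N_k$ with a non-monotone line search. Their non-convex convergence theorem requires the maximal learning rate to be below $2/L$, where $L$ is the Lipschitz constant of the gradient. We remove this requirement and determine the exact price. For arbitrary line search parameters and non-decreasing $N_k$, the gradients tend to zero almost surely on every finite sum of smooth, lower bounded functions if and only if $\sum_k N_k^{-1/2}<\infty$. With bounded variances, the worst-case rate is of order $T^{-1}(1+\sum_{k<T}N_k^{-1/2})$ for every such schedule, and the sample complexity is of order $\epsilon^{-6}$. We then modify the reference value of the line search, with no additional evaluations. The modified method converges for every maximal learning rate and every memory length under the original condition $\sum_k N_k^{-1}<\infty$, and it needs $\mathcal O(\epsilon^{-4})$ samples.

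## 1. Introduction

Training a model on $n$ data points usually leads to the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with smooth and possibly non-convex losses $f_i$. Franchini et al. [1] address (1) by stochastic gradient descent (SGD) with growing mini-batches. They choose the learning rate by backtracking from a value $\alpha_{max}$, comparing each trial point with the largest of the last few mini-batch losses.

Their main result [1, Theorem 2.1] assumes that the variances $\varepsilon_k$ of the stochastic gradients are summable and that $\alpha_{max}<2/L$. It concludes that the iterates $x^{(k)}$ satisfy:

**(i)** $\sum_k\mathbb E[\|\nabla f(x^{(k)})\|^2]<\infty$, so that $\min_{k<T}\mathbb E[\|\nabla f(x^{(k)})\|^2]=\mathcal O(1/T)$;

**(ii)** $\sum_k\|\nabla f(x^{(k)})\|^2<\infty$ and $\nabla f(x^{(k)})\to0$ almost surely (a.s.).

A line search is used because $L$ is unknown, and when $\alpha_{max}<2/L$ the same conclusions hold without any line search. In this paper we determine what happens for arbitrary $\alpha_{max}$.

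*Related works.* Vaswani et al. [2] analyse the monotone stochastic Armijo rule on non-convex problems under the strong growth condition, with $\alpha_{max}$ bounded in terms of $1/L$. The closest result without such a bound is due to Wang, Shanbhag and Xie [3,4]. Under bounded gradient variance, they obtain the sample complexity $\mathcal O(\epsilon^{-4})$ for any $\alpha_{max}$. Their acceptance test is monotone: it forces a decrease of the current mini-batch loss.

The max-type non-monotone test goes back to Grippo, Lampariello and Lucidi [5]; see also [6]. Galli, Rauhut and Schmidt [7] analyse an averaged non-monotone stochastic test under interpolation, for convex and Polyak–Łojasiewicz objectives. They also discuss max-type variants, including one that evaluates the current mini-batch at stored past iterates. Ding, Tran and Vicente [8] study a max-type test in stochastic direct search, using independent estimates at the stored points.

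Analyses of line searches with noisy function values require an accuracy of the order of the squared gradient norm [9,10]. This suggests $\sum_kN_k^{-1/2}<\infty$ as a sufficient condition. We are not aware of a proof of its sufficiency or its necessity for the method of [1].

*Contributions.* All the following results allow an arbitrary $\alpha_{max}$.

- The method of [1], unchanged, satisfies (i) and (ii) whenever $\sum_kN_k^{-1/2}<\infty$. It is enough that the losses are smooth and bounded below (Theorem 2.1).
- This condition is necessary. For every non-decreasing schedule that violates it, the method can drive a coercive function of one variable to $+\infty$, even with exact gradients. A lower bound of the same order as our rate holds for every non-decreasing schedule and every horizon (Theorem 4.1). Moreover, the constant $2$ in [1, Theorem 2.1] cannot be increased, even for quadratics (Proposition 4.1).
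- With a shifted reference value, (i) and (ii) hold under the growth condition $\sum_kN_k^{-1}<\infty$ used in [1] (Theorem 3.1). For problem (1), this extends the guarantee of [4] to every memory length.
- If the critical values of $f$ contain no interval, bounded runs of the unchanged method have vanishing gradients as soon as $N_k/\log k\to\infty$ (Theorem 2.2).

*Notations.* We write $\mathbb E_k$ for the expectation conditioned on the mini-batches of iterations $0,\dots,k-1$, and $\mathbb E$ for the total expectation. The sample complexity is the number $\sum_{k<T}N_k$ of samples needed to guarantee $\min_{k<T}\mathbb E[\|\nabla f(x^{(k)})\|^2]\le\epsilon^2$.

*Outline of the paper.* Section 2 analyses the method of [1]. Section 3 introduces the shifted line search. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. The general algorithm and its convergence for arbitrary $\alpha_{max}$

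Given $x^{(0)}$ and mini-batches $\mathcal N_k$ of size $N_k$, we consider

$$x^{(k+1)}=x^{(k)}-\alpha_kg_k,\qquad g_k=\nabla f_{\mathcal N_k}(x^{(k)}),\qquad f_{\mathcal N_k}=\frac1{N_k}\sum_{i\in\mathcal N_k}f_i .\tag{2}$$

The learning rate is computed as in [1, Algorithm 1]. The choice $M=0$ gives the monotone rule.

> **Algorithm 1** Non-monotone line search
>
> Parameters: $\alpha_{max}>0$, an integer $M\ge0$, and $\beta,\gamma\in(0,1)$.
>
> Let $\alpha_k$ be the first of the numbers $\alpha=\alpha_{max}\beta^l$, $l=0,1,\dots$, such that
> $$f_{\mathcal N_k}(x^{(k)}-\alpha g_k)\le\max_{0\le j\le\min\{k,M\}}f_{\mathcal N_{k-j}}(x^{(k-j)})-\gamma\alpha\|g_k\|^2.\tag{3}$$

**Assumptions**

(A) $f^*=\inf f>-\infty$.

(B) Every $\nabla f_i$ is $L_{max}$-Lipschitz continuous. We denote by $L\le L_{max}$ a Lipschitz constant of $\nabla f$.

(C) The sizes $N_k$ are fixed a priori. All sampled indices are independent and uniform on $\{1,\dots,n\}$.

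(D) There are $\sigma,\lambda\ge0$ such that, for all $x$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2\big(1+\lambda(f(x)-f^*)\big).$$

(E) With the same $\lambda$, there is $s\ge0$ such that, for all $x$,
$$\Big(\frac1n\sum_i|f_i(x)-f(x)|^2\Big)^{1/2}\le s\big(1+\lambda(f(x)-f^*)\big).$$

Assumptions C and D with $\lambda=0$ correspond to the sampling model of [1, Section 3], in which one can take $\varepsilon_k=\sigma^2/N_k$. Conditions of type D are studied in [11]. For lower bounded losses, D and E impose no restriction.

**Lemma 2.1.** *If B holds and every $f_i$ is bounded below, then A, D and E hold.*

**Proof.** After adding a common constant, we may suppose $f_i\ge1$ for all $i$. Then $1\le f^*$ and $f\le f^*(1+f-f^*)$. The Descent Lemma gives $\|\nabla f_i\|^2\le2L_{max}f_i$, and we also have $\frac1n\sum_if_i^2\le nf^2$. Variances are bounded by second moments, so we can take $\lambda=1$, $\sigma^2=2L_{max}f^*$ and $s=\sqrt n f^*$. □

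The maximum in (3) is at least $f_{\mathcal N_k}(x^{(k)})$. By the Descent Lemma, every $\alpha\le2(1-\gamma)/L_{max}$ is therefore accepted. As in [1, Lemma 2.2], it follows that

$$\tilde\alpha:=\min\Big\{\alpha_{max},\frac{2\beta(1-\gamma)}{L_{max}}\Big\}\le\alpha_k\le\alpha_{max}.\tag{4}$$

**Remark 2.1.** The constant $2\tilde\alpha-L\alpha_{max}^2$ used in [1, Theorem 2.1] can be negative, for example when $L=L_{max}$, $\beta=1/2$, $\gamma=1/10$ and $\alpha_{max}=3/(2L)$. Conclusions (i) and (ii) of that theorem are nevertheless true. Put $\kappa=1-L\alpha_{max}/2>0$, $G=\nabla f(x^{(k)})$ and $e=g_k-G$. The Descent Lemma and Young's inequality give

$$f(x^{(k+1)})-f(x^{(k)})\le\alpha_k\big(-\kappa\|G\|^2+\|G\|\|e\|+\|e\|^2\big)\le-\frac{\kappa\tilde\alpha}2\|G\|^2+\alpha_{max}\Big(1+\frac1{2\kappa}\Big)\|e\|^2,$$

and it remains to take expectations and sum.

For larger $\alpha_{max}$, the decrease has to come from the test (3). The running maximum need not decrease at every step, so we replace it by a merit function that does. Corrections depending on the age of the stored values are also used in [8], where they are multiples of the squared step size. Here we use convex combinations with the current value.

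**Lemma 2.2.** *Let $0<\rho\le1/2$. Let $y_k$ be real numbers with $y_k=y_0$ for $k<0$, and put $R_k=\max_{0\le j\le M}y_{k-j}$. Suppose that*

$$y_{k+1}\le2\rho y_k+(1-2\rho)R_k-p_k+\omega_k,\qquad p_k,\omega_k\ge0 .$$

*Define $\theta_j=\rho^{M+1-j}$ and $V_k=\max_{0\le j\le M}\{\theta_jy_k+(1-\theta_j)y_{k-j}\}$. Then $y_k\le V_k\le R_k$ and*

$$V_{k+1}\le V_k-\rho^Mp_k+\omega_k .$$

**Proof.** The bounds on $V_k$ follow from its definition. The statement is invariant under adding a constant to all the $y_j$, so we suppose $y_k=0$ and put $v=V_k\ge0$. Then $y_{k-j}\le v/(1-\theta_j)$ for $0\le j\le M$, and hence $R_k\le v/(1-\rho)$. Since $1-2\rho\le(1-\rho)^2$,

$$y_{k+1}\le(1-\rho)v-p_k+\omega_k .$$

This bounds the term $j=0$ of $V_{k+1}$. For $1\le j\le M$ we have

$$\frac{1-\theta_j}{1-\theta_{j-1}}\le1-(\theta_j-\theta_{j-1})=1-(1-\rho)\theta_j .$$

Consequently,

$$\theta_jy_{k+1}+(1-\theta_j)y_{k+1-j}\le\theta_j\big((1-\rho)v-p_k+\omega_k\big)+\big(1-(1-\rho)\theta_j\big)v=v-\theta_jp_k+\theta_j\omega_k .$$

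The claim follows because $\rho^M\le\theta_j\le1$. □

From now on we write $h=L_{max}\alpha_{max}$, $\Delta=f(x^{(0)})-f^*$, $\phi_k=f_{\mathcal N_k}-f$ and

$$y_k=f(x^{(k)})-f^*,\qquad q_k=\alpha_k\|g_k\|^2,\qquad\zeta_k=\phi_k(x^{(k)}),\qquad r_k=\phi_k(x^{(k)})-\phi_k(x^{(k+1)}).$$

Each of these random variables takes finitely many values, so all expectations below are finite. The error in a sampled value is $\zeta_k$, while $r_k$ is the error in a sampled difference:

$$y_{k+1}-y_k=f_{\mathcal N_k}(x^{(k+1)})-f_{\mathcal N_k}(x^{(k)})+r_k .\tag{5}$$

The point $x^{(k+1)}$ depends on $\mathcal N_k$. We handle this dependence by comparison with an exact gradient step, as in [4, Lemma 3].

**Lemma 2.3.** *Assume A–D and $0<\alpha_k\le\alpha_{max}$. Then $|r_k|\le\sqrt{q_kW_k}$, where $W_k\ge0$ satisfies*

$$\mathbb E_k[W_k]\le\alpha_{max}(1+3h)^2\,\frac{\sigma^2(1+\lambda y_k)}{N_k}.$$

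**Proof.** Put $W_k=\int_0^{\alpha_{max}}\|\nabla\phi_k(x^{(k)}-tg_k)\|^2dt$. Since $r_k=\int_0^{\alpha_k}\nabla\phi_k(x^{(k)}-tg_k)^Tg_k\,dt$, the first claim is the Cauchy–Schwarz inequality.

Fix $t\in[0,\alpha_{max}]$ and let $z=x^{(k)}-t\nabla f(x^{(k)})$. This point does not depend on $\mathcal N_k$. The Descent Lemma and the bound $\|\nabla f(x^{(k)})\|^2\le2Ly_k$ give $f(z)-f^*\le(1+h^2)y_k$. By C and D,

$$\mathbb E_k[\|\nabla\phi_k(z)\|^2]\le(1+h^2)\frac{\sigma^2(1+\lambda y_k)}{N_k},\qquad\mathbb E_k[\|\nabla\phi_k(x^{(k)})\|^2]\le\frac{\sigma^2(1+\lambda y_k)}{N_k}.$$

Since $\nabla\phi_k$ is $2L_{max}$-Lipschitz continuous,

$$\|\nabla\phi_k(x^{(k)}-tg_k)\|\le\|\nabla\phi_k(z)\|+2h\|\nabla\phi_k(x^{(k)})\|.$$

We apply Minkowski's inequality, use $\sqrt{1+h^2}+2h\le1+3h$, and integrate in $t$. □

The following constants are positive for every choice of the parameters:

$$\rho=\frac{\gamma}{2(1+h)},\qquad c=\frac{\gamma\rho^M}2,\qquad\delta=\frac{c\tilde\alpha}2,\qquad\xi=\frac{(M+1)^2(1+3h)^2\alpha_{max}}{2c}.$$

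**Theorem 2.1.** *Assume A–E. For all $\alpha_{max}>0$, $M\ge0$ and $\beta,\gamma\in(0,1)$, the scheme (2) with Algorithm 1 satisfies*

$$\sum_{k=0}^{T-1}\mathbb E[\|\nabla f(x^{(k)})\|^2]\le\frac{(\Delta+S_T)\,e^{\lambda S_T}}{\delta},\qquad S_T=\sum_{k=0}^{T-1}\Big(\frac{\xi\sigma^2}{N_k}+\frac{(M+1)s}{\sqrt{N_k}}\Big).\tag{6}$$

*In particular, (i) and (ii) hold if $\sum_kN_k^{-1/2}<\infty$.*

**Proof.** *Step 1: the test in terms of $f$.* Let $R_k$ be as in Lemma 2.2. Substitute $f_{\mathcal N_j}(x^{(j)})=f(x^{(j)})+\zeta_j$ and $f_{\mathcal N_k}(x^{(k+1)})=f(x^{(k+1)})+\zeta_k-r_k$ into (3). This gives

$$y_{k+1}\le R_k-\gamma q_k+\omega_k,\qquad\omega_k=\sum_{j=0}^{\min\{k,M\}}\big(|r_{k-j}|+|\zeta_{k-j}|\big).\tag{7}$$

*Step 2: decrease of the merit function.* By (5) and the Descent Lemma for $f_{\mathcal N_k}$,

$$y_{k+1}\le y_k+(h/2-1)q_k+\omega_k .$$

Multiply this inequality by $2\rho$, multiply (7) by $1-2\rho$, and add. The coefficient of $q_k$ becomes $\rho h-\gamma-2\rho(1-\gamma)\le-\gamma/2$. Lemma 2.2 applies with $p_k=\gamma q_k/2$ and yields

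$$V_{k+1}\le V_k-cq_k+\omega_k .\tag{8}$$

*Step 3: summation.* Since $V_0=\Delta$ and $V_T\ge y_T$,

$$y_T+c\sum_{k<T}q_k\le\Delta+(M+1)\sum_{k<T}\big(|r_k|+|\zeta_k|\big).$$

By Lemma 2.3 and Young's inequality, $(M+1)|r_k|\le\frac c2q_k+\frac{(M+1)^2}{2c}W_k$. By C, E and (4),

$$\mathbb E_k[|\zeta_k|]\le\frac{s(1+\lambda y_k)}{\sqrt{N_k}},\qquad\mathbb E_k[q_k]\ge\tilde\alpha\|\nabla f(x^{(k)})\|^2 .$$

With $\eta_k=S_{k+1}-S_k$, we obtain

$$\mathbb E[y_T]+\delta\sum_{k<T}\mathbb E[\|\nabla f(x^{(k)})\|^2]\le U_T:=\Delta+\sum_{k<T}\eta_k\big(1+\lambda\mathbb E[y_k]\big).$$

In particular $\mathbb E[y_T]\le U_T$, so $U_{T+1}\le(1+\lambda\eta_T)U_T+\eta_T$. Induction gives $U_T\le(\Delta+S_T)e^{\lambda S_T}$, which proves (6).

If $\sum_kN_k^{-1/2}<\infty$, then $S_T$ is bounded and (i) follows. By monotone convergence, $\sum_k\|\nabla f(x^{(k)})\|^2$ has finite expectation, which gives (ii). □

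Taking $N_k=T^2$ for $k<T$ in (6) gives the sample complexity $\mathcal O(\epsilon^{-6})$. Section 4 shows that neither this order nor the summability condition can be improved in general.

Bounded runs on regular problems need much less. The next proof combines (8) with the classical argument based on Sard's property; see [12].

**Theorem 2.2.** *Assume A–C, and suppose that the set of critical values of $f$ has empty interior. Suppose also that $\sum_ke^{-tN_k}<\infty$ for every $t>0$, as is the case when $N_k/\log k\to\infty$. Then, for any parameters of Algorithm 1, almost surely on the event that $\{x^{(k)}\}$ is bounded, $f(x^{(k)})$ converges and $\nabla f(x^{(k)})\to0$.*

**Proof.** By Hoeffding's inequality and the Borel–Cantelli lemma, the relative frequency of each index in $\mathcal N_k$ tends to $1/n$ a.s. Hence, a.s., $\phi_k$ and $\nabla\phi_k$ tend to zero uniformly on bounded sets. Fix such an outcome with bounded iterates. Then $V_k$ is bounded, $\omega_k\to0$ and $g_k-\nabla f(x^{(k)})\to0$. Inequality (8) holds, since its proof uses neither D nor E.

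Suppose that $\liminf V_k<v'<v<\limsup V_k$. For each of the infinitely many $k'$ with $V_{k'}<v'$, let $k$ be the first later index with $V_k>v$. The upward increments of $V$ tend to zero. Thus $V_k\to v$ along these indices, and eventually $k-k'>M$, so that $V_{k-M-1}\le v<V_k$. By (8),

$$c\sum_{j=k-M-1}^{k-1}q_j\le\sum_{j=k-M-1}^{k-1}\omega_j\longrightarrow0 .$$

By (4), the $M+1$ stochastic gradients and steps preceding $x^{(k)}$ tend to zero. Hence $\nabla f(x^{(k)})\to0$ and $y_k-V_k\to0$ along these indices, and any of their limit points is critical with value $f^*+v$. This holds for every $v$ in an interval, a contradiction.

Therefore $V_k$ converges, and (8) gives $q_k\to0$. It follows that $\nabla f(x^{(k)})\to0$ and $y_k-V_k\to0$ along the whole sequence. □

By Sard's theorem, the hypothesis on the critical values holds whenever $f$ is of class $C^d$.

## 3. A specific implementation: the shifted line search

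The term $N_k^{-1/2}$ in (6) appears because (3) compares values computed on different mini-batches. Adding different constants to the $f_i$ changes the outcome of this comparison, although it changes no gradient.

Algorithm 2 avoids the comparison. It accumulates in a scalar $u_k$ the variations of the loss, each measured on a single mini-batch, and applies the max-type rule to these scalars.

> **Algorithm 2** Shifted non-monotone line search
>
> Parameters as in Algorithm 1, and $u_0=0$.
>
> STEP 1. Let $\alpha_k$ be the first of the numbers $\alpha=\alpha_{max}\beta^l$, $l=0,1,\dots$, such that
> $$f_{\mathcal N_k}(x^{(k)}-\alpha g_k)\le f_{\mathcal N_k}(x^{(k)})+\max_{0\le j\le\min\{k,M\}}(u_{k-j}-u_k)-\gamma\alpha\|g_k\|^2.\tag{9}$$
>
> STEP 2. Set $u_{k+1}=u_k+f_{\mathcal N_k}(x^{(k)}-\alpha_kg_k)-f_{\mathcal N_k}(x^{(k)})$.

Like Algorithm 1, this procedure evaluates only the current mini-batch, at the current point and at the trial points. It stores $M+1$ scalars and no past iterate. If $f_{\mathcal N_k}=f$ for all $k$, the two algorithms coincide.

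**Theorem 3.1.** *Assume A–D. For all $\alpha_{max}>0$, $M\ge0$ and $\beta,\gamma\in(0,1)$, the scheme (2) with Algorithm 2 satisfies the bound (6) with*

$$S_T=\xi\sigma^2\sum_{k=0}^{T-1}\frac1{N_k}.$$

*In particular, (i) and (ii) hold if $\sum_kN_k^{-1}<\infty$. This condition is also necessary for (i) to hold on all such problems.*

**Proof.** The maximum in (9) is non-negative, so (4) still holds. By (9), there is $j\le\min\{k,M\}$ with $u_{k+1}\le u_{k-j}-\gamma q_k$. Summing (5) from $k-j$ to $k$ gives

$$y_{k+1}-y_{k-j}=u_{k+1}-u_{k-j}+\sum_{i=k-j}^kr_i\le-\gamma q_k+\sum_{i=k-j}^k|r_i| .$$

Thus (7) holds with the terms $|\zeta_{k-j}|$ deleted from $\omega_k$. Steps 2 and 3 in the proof of Theorem 2.1 now apply with these terms deleted, and Assumption E is not needed.

For the necessity, take $n=2$ and $f_{1,2}(x)=x^2/2\pm x$. Then $g_k=x^{(k)}+e_k$ with $\mathbb E[e_k^2]=1/N_k$. By (2) and (4),

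$$\tilde\alpha|e_k|\le|x^{(k+1)}|+(1+\alpha_{max})|x^{(k)}| .$$

Hence (i) implies $\sum_k1/N_k<\infty$. □

In the setting of [1, Section 3], where $\lambda=0$ and $N_k\ge\sigma^2/\varepsilon_k$, Theorem 3.1 gives

$$\min_{k<T}\mathbb E[\|\nabla f(x^{(k)})\|^2]\le\frac{f(x^{(0)})-f^*}{\delta T}+\frac{\xi}{\delta T}\sum_{k=0}^{T-1}\varepsilon_k .$$

This has the form of the estimate in [1, Theorem 2.1], with no restriction on $\alpha_{max}$. For any $\lambda$, the choice $N_k=T$ gives the sample complexity $\mathcal O(\epsilon^{-4})$.

**Remark 3.1.** The proofs use the backtracking only through (4) and the accepted inequality. They remain valid if it starts from any value in $[\alpha_{min},\alpha_{max}]$ determined by the past, as in the Deep-LISA method of [1]. It suffices to replace $\alpha_{max}$ by $\alpha_{min}>0$ in the definition of $\tilde\alpha$.

## 4. Worst-case examples

We return to Algorithm 1, under Assumption C. All the examples have $d=1$, $n=2$ and

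$$f_1=f+s,\qquad f_2=f-s .\tag{10}$$

The gradients are exact, so the variance condition of [1] holds for every sequence $\varepsilon_k$. Assumptions D and E hold with $\sigma=\lambda=0$. The errors $\zeta_k$ are independent, and $\zeta_k/s$ is an average of $N_k$ independent random signs. Repeating the two functions makes $n$ as large as desired.

**Theorem 4.1.** *There are positive constants $\bar L,s,\bar\Delta,\bar c$, depending only on $\alpha_{max}$ and $\beta$, with the following property. Call $f\in C^\infty(\mathbb R)$ admissible if it attains its minimum, $|f''|\le\bar L$ and $f(0)-f^*\le\bar\Delta$. Let $M\ge1$, let $\gamma\in(0,1)$, and let $\{N_k\}$ be non-decreasing. Apply (2) with Algorithm 1 to (10), starting from $x^{(0)}=0$.*

*(a) If $\sum_kN_k^{-1/2}=\infty$, there is a coercive admissible $f$ such that, with probability at least $1/2$,*

$$f(x^{(k)})\to+\infty\qquad\text{and}\qquad\limsup_k|f'(x^{(k)})|=+\infty .$$

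*(b) For every $T\ge1$ there is an admissible $f$ such that, with probability at least $1/2$,*

$$\min_{k<T}|f'(x^{(k)})|^2\ge\frac{\bar c}T\Big(1+\sum_{k<T}N_k^{-1/2}\Big).$$

The function is made of ladders. When the noise lets the first trial point pass the test, the iterate climbs many rungs. Otherwise it descends by one rung. As in the deterministic examples of [13], we prescribe values and slopes at isolated nodes and then interpolate.

**Lemma 4.1.** *Let $z_0<z_1<\cdots$ be a finite or unbounded sequence, and put $l_j=z_{j+1}-z_j$. Let values $v_j$ and slopes $v_j'$ satisfy*

$$|v_{j+1}-v_j|\le Kl_j^2,\qquad|v_j'|,|v_{j+1}'|\le Kl_j .$$

*Then there is $f\in C^\infty(\mathbb R)$ with $f(z_j)=v_j$, $f'(z_j)=v_j'$ and $|f''|\le C_0K$, where $C_0$ is an absolute constant. It is affine before the first node and after the last one, if any. On the cell $[z_j,z_{j+1}]$,*

$$f\ge\min\{v_j,v_{j+1}\}-l_j\max\{|v_j'|,|v_{j+1}'|\}.\tag{11}$$

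**Proof.** Fix a smooth $\psi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Let $\Lambda_j(x)=v_j+v_j'(x-z_j)$. On the $j$th cell set

$$f(x)=\Lambda_j(x)+\psi\big((x-z_j)/l_j\big)\big(\Lambda_{j+1}(x)-\Lambda_j(x)\big).$$

Then $f=\Lambda_j$ near $z_j$, so the pieces join smoothly. On the cell, $|\Lambda_{j+1}-\Lambda_j|\le3Kl_j^2$ and $|v_{j+1}'-v_j'|\le2Kl_j$. Hence $|f''|\le(3\|\psi''\|_\infty+4\|\psi'\|_\infty)K$. Finally, $f\ge\min\{\Lambda_j,\Lambda_{j+1}\}$ gives (11). □

**Proof of Theorem 4.1.** Dividing all the $f_i$ by a constant and multiplying $\alpha_{max}$ by the same constant leaves the iterates unchanged. We may therefore assume $\alpha_{max}=1$. With no attempt to optimize constants, fix

$$J=64,\qquad H=J^2,\qquad s=4(J+1)H,\qquad\vartheta=0.99,\qquad m_0=600 .$$

These numbers satisfy

$$\tfrac3{64}\vartheta^{J}+\tfrac{61}{64}\vartheta^{-1}<\vartheta,\qquad\sum_{m\ge m_0}\vartheta^m<\tfrac12 .\tag{12}$$

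*Step 1: choice of the scales.* Let $m(k)$ be the least integer $m\ge m_0$ with $N_k\le16^m$. In case (a), if $\{N_k\}$ is bounded, use $\max\{N_k,k\}$ in place of $N_k$ in this step. Let $t_m$ be the number of indices $k$ with $m(k)=m$, counting only $k<T$ in case (b). Every $t_m$ is finite, and

$$\Sigma:=\sum_mt_m4^{-m}\ge4^{-m_0}\sum_kN_k^{-1/2},\tag{13}$$

where the last sum runs over the counted indices. The scales with $t_m<2^m$ contribute at most $1$ to $\Sigma$.

We choose a set $I$ of scales with $t_m\ge2^m$, and integer powers of two $b_m$ for $m\in I$, such that

$$2^{-\lceil m/2\rceil}\le b_m\le2^m,\qquad\sum_{m'\in I,\,m'\le m}b_{m'}^2\le3\Gamma_m,\qquad\Gamma_m:=\sum_{m'\in I,\,m'\le m}t_{m'}4^{-m'}.\tag{14}$$

The default choice is $b_m=2^{-\lceil m/2\rceil}$, for which $b_m^2\le t_m4^{-m}$.

In case (a), let $I=\{m:t_m\ge2^m\}$, so that $\Gamma_m\to\infty$. Pick $m_1<m_2<\cdots$ in $I$ with $\Gamma_{m_i}\ge4^i$. Set $b_{m_i}=2^i$, and use the default elsewhere. The special terms contribute at most $\frac43\Gamma_m$ to the sum of squares, so (14) holds.

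In case (b), let $w=\sqrt{(1+\Sigma)/(4T)}\le1$ and $I=\{m:t_m\ge2^m,\ 2^{-m}\ge w\}$. Use the default $b_m$ throughout. The scales with $2^{-m}<w$ contribute at most $Tw^2$ to $\Sigma$. Hence

$$\sum_{m\in I}t_m4^{-m}\ge\Sigma-1-Tw^2=3Tw^2-2 .\tag{15}$$

*Step 2: the nodes.* Each node $z$ receives a value and a *target* $z^+$, written $z\to z^+$. Its slope is $f'(z)=z-z^+$, so the first trial point from $z$ is $z^+$.

The construction proceeds from a *launch node* $P$ with a size $b$. Initially $P=0$, $f(P)=4$ and $b=1$. For each $m\in I$, in increasing order, we attach a block consisting of a ladder and a ramp. Put $a=2^{-m}$ and $\ell=\lfloor t_m/8\rfloor$. By (14), the current size satisfies $b\ge2^{-\lceil m/2\rceil}\ge ma$.

The ladder has rungs

$$A_j=P+b+(m+j)a,\qquad f(A_j)=f(P)-4b^2+2Hja^2\qquad(-m\le j\le\ell).$$

We set $P\to A_0$, and we make the bottom rung stationary: $A_{-m}\to A_{-m}$. For each *inner* rung, $-m<j<\ell$, put $j^*=\min\{j+J,\ell\}$ and add two nodes:

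$$B_j=A_j+\tfrac{\beta a}2,\quad f(B_j)=f(A_{j-1})+Ha^2,\qquad\quad C_j=A_j+\tfrac a2,\quad f(C_j)=f(A_{j^*})+Ha^2 .$$

The targets are $A_j\to C_j\to A_{j^*}$ and $B_j\to A_{j-1}$.

For the ramp, write $b_m=2^\nu a$, where $1\le\nu\le2m$. Starting from $Q_0=A_\ell$, set

$$Q_{i+1}=Q_i+2^ia,\qquad f(Q_{i+1})=f(Q_i)-4^ia^2,\qquad Q_i\to Q_{i+1}\qquad(0\le i<\nu).$$

The next launch node is $Q_\nu$, with size $b_m$.

In case (b), the last launch node has size $b\ge w$. We attach to it a final slide

$$Z_i=P+b+iw,\qquad f(Z_i)=f(P)-4b^2-iw^2\qquad(0\le i\le T),$$

with targets $P\to Z_0\to Z_1\to\cdots\to Z_T\to Z_T$.

The cells obey the following bounds.

| Cell | Width | Slopes, in modulus | Difference of values, in modulus |
|---|---|---|---|
| $[P,P+b]$ | $b$ | $\le2b$ | $\le(4+2H)b^2$ |
| in a ladder | between $\min\{\beta,1-\beta\}a/2$ and $a$ | $\le Ja$ | $\le2(J+1)Ha^2$ |
| $[Q_i,Q_{i+1}]$ | $2^ia$ | $\le4\cdot2^ia$ | $4^ia^2$ |
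| in the slide | $w$ | $\le w$ | $w^2$ |

In case (a) the nodes are unbounded, because the $b_m$ are. Lemma 4.1 therefore applies in both cases, with $K$ depending only on $\beta$. This defines $f$ and $\bar L$.

*Step 3: admissibility.* Call $f(P)-4b^2$ the *level* of a launch node. The first level is $0$. Since $\ell\ge t_m/16$, block $m$ changes the level by

$$2H\ell a^2-\sum_{i<\nu}4^ia^2-4b_m^2\ \ge\ 512\,t_m4^{-m}-5b_m^2 .$$

Associate $\Gamma=0$ with the first launch node, and $\Gamma=\Gamma_m$ with the one created by block $m$. By (14), each launch node has level at least $497\Gamma$, and its size satisfies $b^2\le3\Gamma+1$.

Consider the ramp leading to a launch node, the cell following it and the ladder attached to it, whenever these exist. All node values there are at least $497\Gamma-1$, because $2Hm4^{-m}\le1$ for $m\ge m_0$. The loss in (11) is at most $2b^2$. Hence $f\ge\Gamma-3$ on this region. To the left of $0$, $f$ is affine with negative slope.

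In case (a), it follows that $f\ge-3$ and that $f$ is coercive. In case (b), (11) and (15) give $f\ge497\Gamma-(T+1)w^2\ge-3$ on the slide, and $f$ is constant after it. In both cases $f$ is admissible with $\bar\Delta=7$.

*Step 4: one iteration.* The right-hand side of (3) includes the term $j=0$. Therefore a trial point $z$ is accepted, whatever the noise, if

$$f(z)\le f(x^{(k)})-f'(x^{(k)})^2.\tag{16}$$

At every node other than an inner rung, the target satisfies (16), so the method moves to the target. At an inner rung $A_j$, the first two trial points are $C_j$ and $B_j$, and $B_j$ satisfies (16). Thus, in two iterations, the method moves from $A_j$ either to $A_{j^*}$ or to $A_{j-1}$.

An inner rung is always reached from a node with a larger value. Since $M\ge1$, the maximum in (3) at $x^{(k)}=A_j$ is then at least $f(A_j)+\zeta_{k-1}$. Moreover,

$$f(C_j)-f(A_j)+\gamma a^2/4\le2(J+1)Ha^2=sa^2/2 .$$

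So $C_j$ is accepted on the event

$$\mathcal G_k=\{\zeta_{k-1}\ge0,\ \ \zeta_k\le-sa^2/2\}.$$

We have $\mathbb E[\zeta_k^2]=s^2/N_k$ and $\mathbb E[\zeta_k^4]\le3s^4/N_k^2$. The Paley–Zygmund inequality gives $\mathrm{Prob}\big(|\zeta_k|\ge s/(2\sqrt{N_k})\big)\ge3/16$. By symmetry and independence,

$$\mathrm{Prob}(\mathcal G_k)\ge3/64\qquad\text{whenever }N_k\le16^m=a^{-4}.\tag{17}$$

*Step 5: crossing the blocks.* Suppose that the node to which block $m$ is attached is reached at a time $\tau\le\sum_{m'<m}t_{m'}$, and condition on the value of $\tau$. This conditioning involves only $\zeta_0,\dots,\zeta_{\tau-1}$. Since $m(k)$ is non-decreasing, $N_k\le16^m$ for every $k<\tau+t_m$. Also, since $t_m\ge2^m$,

$$1+2(\ell+m)+\nu\le1+t_m/4+4m\le t_m .\tag{18}$$

The events $\mathcal G_{\tau+2i+1}$, $0\le i<\ell+m$, involve disjoint pairs of errors. They are thus independent, and each satisfies (17). Set $Y_0=0$. Let $Y_{i+1}=Y_i+J$ if the $i$th event occurs, and $Y_{i+1}=Y_i-1$ otherwise. By (12), $\vartheta^{Y_i-i}$ is a positive supermartingale starting at $1$. The maximal inequality shows that, with probability at least $1-\vartheta^m$,

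$$Y_i>i-m\qquad\text{for all }0\le i\le\ell+m .$$

By Step 4, until the top or the bottom is reached, the index of the rung occupied at time $\tau+2i+1$ is at least $Y_i$. On the above event, the method therefore avoids the bottom rung and reaches the top within $\ell+m$ double steps. By (18), it reaches the next launch node by time $\sum_{m'\le m}t_{m'}$.

By induction and (12), all the blocks are crossed with probability at least $1/2$.

*Step 6: conclusion.* Suppose that all the blocks are crossed. In case (a), $x^{(k)}\to+\infty$, so $f(x^{(k)})\to+\infty$. Every launch node is visited, and $|f'|\ge2^i$ at the one created by block $m_i$.

In case (b), every node other than the bottom rungs and $Z_T$ has $|f'|\ge w/2$. The node $Z_T$ is not reached before time $T$. Hence

$$\min_{k<T}|f'(x^{(k)})|^2\ge\frac{w^2}4=\frac{1+\Sigma}{16T},$$

and (13) completes the proof. □

Combining the upper and lower bounds gives the characterization announced in the introduction.

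**Corollary 4.1.** *Fix any parameters of Algorithm 1 with $M\ge1$, and assume C with non-decreasing $N_k$. The following are equivalent:*

1. *$\sum_kN_k^{-1/2}<\infty$;*
2. *(i) and (ii) hold for every problem (1) satisfying B with lower bounded $f_i$, and every $x^{(0)}$;*
3. *$\nabla f(x^{(k)})\to0$ a.s. for every such problem and every $x^{(0)}$.*

*Moreover, consider the problems satisfying A, B, D and E with $\lambda=0$ and with fixed bounds on $L_{max},\sigma,s,\Delta$, large enough to include the examples of Theorem 4.1. Over this class,*

$$\sup\ \min_{k<T}\mathbb E[\|\nabla f(x^{(k)})\|^2]=\Theta\Big(\frac1T+\frac1T\sum_{k<T}N_k^{-1/2}\Big),$$

*uniformly in $T$ and in the schedule. The best sample complexity over non-decreasing schedules is $\Theta(\epsilon^{-6})$.*

**Proof.** Lemma 2.1 and Theorem 2.1 give $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate, and Theorem 4.1(a) gives $3\Rightarrow1$. The rate follows from (6) and Theorem 4.1(b).

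To guarantee accuracy $\epsilon$, both $1/T$ and $T^{-1}\sum_{k<T}N_k^{-1/2}$ must be at most $2\epsilon^2/\bar c$. By Jensen's inequality,

$$\sum_{k<T}N_k\ge T\Big(\frac1T\sum_{k<T}N_k^{-1/2}\Big)^{-2}\ge\Big(\frac{\bar c}{2\epsilon^2}\Big)^3 .$$

The choice $N_k=T^2$ attains this order. □

In Theorem 4.1 the product $\bar L\alpha_{max}$ is a large constant. The last example shows that, with enough memory, (i) and (ii) can fail as soon as $L\alpha_{max}>2$.

**Proposition 4.1.** *Let $f(x)=Lx^2/2$ and $s=1$ in (10), with $x^{(0)}\ne0$ and $N_k=(k+1)^2$. Suppose that $h=L\alpha_{max}>2$ and $\mu:=\min_{l\ge0}|1-h\beta^l|>0$. If $M$ is so large that $(h-1)^M\mu>1$, then Algorithm 1 gives $\sum_k|f'(x^{(k)})|^2=\infty$ a.s.*

**Proof.** Note that $\mu<1$, so $M\ge1$. For $k\ge M$, put $X_k=(k+1)\big(\max_{1\le j\le M}\zeta_{k-j}-\zeta_k\big)$. Since $f\ge0$, the step $\alpha_{max}$ is accepted whenever

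$$\kappa(k+1)|x^{(k)}|^2\le X_k,\qquad\kappa=L(h-1)^2/2+\gamma Lh .$$

By the central limit theorem, $X_k$ converges in distribution to $\max_{1\le j\le M}G_j-G_0$, where the $G_j$ are independent standard normal variables. This limit is positive with probability $M/(M+1)$. We can therefore fix $t>0$ such that $p=\lim_k\mathrm{Prob}(X_k\ge t)$ satisfies $(h-1)^p\mu^{1-p}>1$.

The $X_k$ are independent along each residue class modulo $M+1$. By the strong law of large numbers, the set $\{k:X_k\ge t\}$ has density $p$ a.s.

Fix such an outcome and suppose that $\sum_k|x^{(k)}|^2<\infty$. Kronecker's lemma gives $K^{-1}\sum_{k<K}(k+1)|x^{(k)}|^2\to0$. Hence $\kappa(k+1)|x^{(k)}|^2\le t$ outside a set of density zero, and $\alpha_{max}$ is accepted on a set of lower density at least $p$. Each such step multiplies $|x^{(k)}|$ by $h-1$, and every other step multiplies it by at least $\mu$. Thus $|x^{(k)}|\to\infty$, a contradiction. □

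## 5. Conclusions

We have removed the bound $\alpha_{max}<2/L$ from the non-convex theory of SGD with a max-type non-monotone line search. For the rule of [1], the exact condition on a non-decreasing mini-batch size is $\sum_kN_k^{-1/2}<\infty$, and the sample complexity is $\Theta(\epsilon^{-6})$. The loss is caused by comparing function values across mini-batches. Shifting the reference value avoids this comparison and restores both the condition $\sum_kN_k^{-1}<\infty$ and the order $\epsilon^{-4}$.

The bounds are sharp in the horizon and in the schedule. We do not claim sharpness of the constants, which grow exponentially with $M$. The lower bounds concern backtracking restarted from $\alpha_{max}$, and we have not extended them to the warm start of Deep-LISA. The numerical behaviour of Algorithm 2 on deep networks remains to be tested.

## References

[1] G. Franchini, F. Porta, V. Ruggiero, I. Trombini, L. Zanni, A stochastic gradient method with variance control and variable learning rate for Deep Learning, J. Comput. Appl. Math. 451 (2024) 116083.

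[2] S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien, Painless stochastic gradient: interpolation, line-search, and convergence rates, Adv. Neural Inf. Process. Syst. 32 (2019).

[3] Q. Wang, U.V. Shanbhag, Y. Xie, A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals, arXiv:2512.14979.

[4] Q. Wang, U.V. Shanbhag, Y. Xie, A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals: weakening boundedness of gradient, 2026, arXiv:2610.37947.

[5] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[6] Y.-H. Dai, On the nonmonotone line search, J. Optim. Theory Appl. 112 (2002) 315–330.

[7] L. Galli, H. Rauhut, M. Schmidt, Don't be so monotone: relaxing stochastic line search in over-parameterized models, Adv. Neural Inf. Process. Syst. 36 (2023).

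[8] A. Ding, T.H. Tran, L.N. Vicente, Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization, 2026, arXiv:2609.11567.

[9] C. Paquette, K. Scheinberg, A stochastic line search method with expected complexity analysis, SIAM J. Optim. 30 (2020) 349–376.

[10] A.S. Berahas, L. Cao, K. Scheinberg, Global convergence rate analysis of a generic line search algorithm with noise, SIAM J. Optim. 31 (2021) 1489–1518.

[11] A. Khaled, P. Richtárik, Better theory for SGD in the nonconvex world, Trans. Mach. Learn. Res. (2023).

[12] M. Benaïm, Dynamics of stochastic approximation algorithms, in: Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, pp. 1–68.

[13] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010) 2833–2852.
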